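\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1} -- \emph{#2.}}

\title[Decompounding on an unknown scale]{Decompounding positive jumps on an unknown scale: identifiability and a phase transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We observe independent copies of $g(Y_t)+\varepsilon_t$, where $Y$ is a compound Poisson process with positive jumps. The intensity, the jump law, the law of the independent noise and the continuous increasing function $g$, with $g(0)=0$, are all unknown. Additive and multiplicative decompounding correspond to two choices of $g$. First, under a two-sided bound on the jump density near zero, we prove that the marginal laws at the dates $0,\Delta,2\Delta$ determine all four unknowns, up to the unit of the jumps.

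Secondly, we estimate $g$ and the jump distribution function on a compact interval away from zero, for smooth jump densities of order $x^{\alpha-1}$ at zero. For independent noiseless samples of size $J$ at the dates $\Delta$ and $2\Delta$, and for a large enough class and interval, the minimax rate has a phase transition at a constant $\alpha^*\in(4,5)$. It is $J^{-1/2}$ for $\alpha<\alpha^*$. For $\alpha>\alpha^*$ it is a strictly slower power of $J$, determined by a complex root of an equation in Gamma functions. Following the same noiseless channels through both dates gives the rate $J^{-1/2}$ for every $\alpha$. Under unknown ordinary smooth noise, a polynomial rate holds when $g$ is bi-Lipschitz.
\end{abstract}

\maketitle

\noindent\textbf{MSC2020 subject classifications:} 62G05, 62C20, 60G51, 60K05, 39B22.

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection{Motivation}

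\subsubsection*{Decompounding}
Let $Y_t=\sum_{k=1}^{N_t}X_k$ be a compound Poisson process with intensity $\lambda$ and jump distribution function $F$. Recovering $F$ from discrete observations of $Y$ is the decompounding problem of Buchmann and Gr\"ubel \cite{BG}. The function $F$ can be estimated at the parametric rate \cite{BG,Coca}, and its density can be estimated adaptively \cite{DK}.

Garnier \cite{Garnier} studies two variants suggested by the experiments of Robert et al.\ \cite{Robert}, in which deleterious mutations accumulate in many independent bacterial lineages, or channels. In the first, one observes $Y_t+\varepsilon_t$, and the unknown noise is eliminated by comparing the marginal laws at two dates. In the second, the effects of the mutations multiply, and the Mellin transform replaces the Fourier transform.

\subsubsection*{The choice of a scale}
Both variants take as known the rule by which effects combine. In genetics this rule is itself a main object of study. A standard model, called global epistasis, lets the effects add up on a hidden scale, of which fitness is an unknown monotone function \cite{OMP}. That function is usually fitted from data in which the mutations carried by each individual are known. We ask whether it can be recovered, together with the law of the effects, when even the number of mutations is hidden. This leads to the model
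\begin{equation}\label{model}
Z_t^j=g(Y_t^j)+\varepsilon_t^j,\qquad j=1,\dots,J,
\end{equation}
with positive jumps and an unknown increasing function $g$, which we call the scale. The choice $g(y)=y$ is the additive model. The choice $g(y)=1-e^{-y}$ gives the loss of fitness $1-\prod_k(1-s_k)$ in the multiplicative model, with $X_k=-\log(1-s_k)$.

Like the first estimator of \cite{Garnier}, our main results use only marginal laws. Nothing else is available when a measurement destroys the channel. Since $g$ is arbitrary, one marginal says nothing about a continuous $F$. Even without noise, the information on $F$ lies in the relative ranks of two samples taken at different dates.

\subsubsection*{Earlier work}
We know of no earlier treatment of \eqref{model} with unknown $g$. Unknown transformations of a response are classical in regression, where an observed covariate makes a parametric rate possible \cite{Horowitz}. Our result for linked channels is of that type, but two marginal samples provide no covariate.

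Identifiability in \eqref{model} reduces to Cauchy's equation in law: $h(U+U')$ has the law of $h(U)+h(U')$, for i.i.d.\ $U,U'$. Azmoodeh, Beelders and Mishura \cite{ABM} ask when its solutions are linear. They prove linearity for exponential variables and increasing $C^1$ functions with $h'(0)>0$, by a maximum principle. For other laws they assume that $h$ is sub- or superadditive, pointwise or on average. Proposition~\ref{P:cauchy} treats all continuous increasing $h$ for a nonparametric class of laws.

Our inverse problem is related to autoconvolution equations of the third kind \cite{BW}. Its characteristic equation also governs random fragmentation trees, for which Janson and Neininger \cite{JN} prove a phase transition in terms of the second root. Our critical line differs from theirs and lies beyond the first poles of the equation.

\subsection{Main results and organisation of the article}
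In Section~\ref{S:ident} we assume that the jump density $f$ satisfies $xf(x)\asymp F(x)$ near zero. Theorem~\ref{T:ident} states that the laws of $Z_0$, $Z_\Delta$ and $Z_{2\Delta}$ determine $\lambda$, $F$, $g$ and the noise law, up to the unit of the jumps. The noise law is arbitrary, and its characteristic function may vanish.

In Section~\ref{S:estim} we assume that $f$ is smooth on a bounded interval and that $f(x)=Cx^{\alpha-1}(1+O(x^\gamma))$ at zero. We estimate $F$ and $g$ uniformly on a compact interval away from zero. For two independent noiseless samples, and a large enough class and interval, Theorem~\ref{T:minimax} gives the minimax rate
\begin{equation}\label{rate}
v_J(\alpha)=\begin{cases}J^{-1/2},&\alpha\le\alpha^*,\\ J^{-\frac{\rho(\alpha)+\gamma}{3\alpha+2\gamma}},&\alpha>\alpha^*.\end{cases}
\end{equation}
The bounds match up to constants, except for a factor $\log^2J$ at $\alpha=\alpha^*$. Here $\rho(\alpha)$ is the smallest positive real part of a root $s$ of
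\begin{equation}\label{char}
\frac{\Gamma(2\alpha+1)\,\Gamma(\alpha+1-s)}{\Gamma(\alpha+1)\,\Gamma(2\alpha+1-s)}=1,
\end{equation}
and $\alpha^*\in(4,5)$ is the unique solution of $\rho(\alpha)=3\alpha/2$. The estimator does not use $\alpha$ and needs no smoothness of $g$. Thus, for $\alpha<\alpha^*$, ignoring the rule by which the jumps combine costs nothing in rate.

Theorem~\ref{T:linked} shows that the slow phase disappears when the same noiseless channels are observed at both dates. Theorem~\ref{T:noise} gives a polynomial rate, which we do not claim to be optimal, for bi-Lipschitz $g$ and unknown ordinary smooth noise. The proofs are in Section~\ref{S:proofs}. Appendix~\ref{A:char} studies \eqref{char}, and Appendix~\ref{A:lemmas} collects technical lemmas.

\section{Decompounding with unknown scale and unknown noise}\label{S:ident}

\subsection{Notation}
We take $\Delta$ as the unit of time. Put $p=e^{-\lambda}$. The law of $Y_1$ is $p\delta_0+\mu$, where $\mu=p\sum_{n\ge1}\lambda^nF^{*n}/n!$. We write
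\[
A(x)=\mu((0,x]),\qquad D(x)=\mu*\mu((0,x]),
\]
and $a$ for the density of $\mu$ where it exists. Objects attached to a second parameter carry a tilde. The class $\cG$ consists of the continuous strictly increasing functions $g$ on $[0,\infty)$ with $g(0)=0$. We set $g^{-1}=\infty$ above the range of $g$.

\subsection{Statistical setting}
In \eqref{model}, the jumps are positive, $\lambda\in(0,\infty)$ and $g\in\cG$. The noise $\varepsilon_t$ is independent of $Y_t$ and has the same law $\nu$ at each date. Multiplying the jumps by $c>0$ and replacing $g$ by $g(\cdot/c)$ leaves the observations unchanged. We use one assumption.
\begin{itemize}
\item[(H)] There are $x_*,K>0$ such that, on $(0,x_*]$, $F$ is positive and has a density $f$ with $K^{-1}\le xf(x)/F(x)\le K$ almost everywhere.
\end{itemize}
It holds whenever $f(x)\asymp x^{\alpha-1}$ near zero for some $\alpha>0$, and so for all Gamma, Beta and Weibull laws. It does not restrict $F$ beyond $x_*$.

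\subsection{Identifiability}

\begin{theorem}\label{T:ident}
Let $(\lambda,F,g,\nu)$ and $(\tilde\lambda,\tilde F,\tilde g,\tilde\nu)$ be two parameters as above, and assume that $F$ satisfies \textup{(H)}. If they give the same law to $Z_t$ for each $t\in\{0,1,2\}$, then, for some $c>0$,
\[
\tilde\lambda=\lambda,\qquad\tilde\nu=\nu,\qquad\tilde F(c\,\cdot)=F,\qquad\tilde g(c\,\cdot)=g .
\]
\end{theorem}

The law $\tilde F$ need not satisfy (H). The third date cannot be dropped: for continuous $F,\tilde F$ satisfying (H) and $\tilde\lambda=\lambda$, the scale $\tilde g=g\circ A^{-1}\circ\tilde A$ reproduces the law of $g(Y_1)$. The theorem rests on the following result.

\begin{proposition}\label{P:cauchy}
Let $\mu$ be a finite measure with full support in $(0,\infty)$, whose distribution function satisfies \textup{(H)}. If $h\in\cG$ and
\begin{equation}\label{cauchy}
\mu^{\otimes2}\{h(y)+h(z)\le h(s)\}=\mu^{\otimes2}\{y+z\le s\}\qquad\text{for all }s>0,
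\end{equation}
then $h$ is linear.
\end{proposition}

\section{Estimation of the jump law and of the scale}\label{S:estim}

\subsection{Statistical setting}
Fix $\gamma\in(0,1]$, $\bar\alpha\ge\gamma$, an integer $n_0>\bar\alpha/2$, $L>1$ and $0<x_-<1<x_+<B$. For $\alpha\in[\gamma,\bar\alpha]$, let $\Theta_\alpha$ be the set of $\theta=(\lambda,F,g)$ such that $\lambda\in[1/L,L]$, $g\in\cG$, $F$ is continuous with $F(0)=0$ and $F(1)=1/2$, and $F$ has on $(0,B]$ a $C^{n_0}$ density $f(x)=x^{\alpha-1}\ell(x)$ with
\[
L^{-1}\le\ell\le L,\qquad\Big|x^j\frac{\mathrm d^j}{\mathrm dx^j}\big(\ell(x)-\ell(0)\big)\Big|\le Lx^\gamma,\quad0\le j\le n_0 .
\]
The condition $F(1)=1/2$ fixes the unit. Put $\Theta=\bigcup_\alpha\Theta_\alpha$ and $I=[x_-,x_+]$. The two losses are
\[
d_1(\tilde\theta,\theta)=\sup_I|\tilde F-F|,\qquad d_2(\tilde\theta,\theta)=1\wedge\sup_{x\in I}|g^{-1}(\tilde g(x))-x| .
\]
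Constants may depend on $\alpha$ and on the fixed quantities above, but not otherwise on the parameters, nor on $J$.

Let $G_i(z)=\PP(0<g(Y_i)\le z)$ for $i=1,2$. Then
\begin{equation}\label{rank}
G_1=A\circ g^{-1},\qquad G_2=2pG_1+R(G_1),\qquad\text{where }R=D\circ A^{-1}.
\end{equation}
The \emph{rank curve} $R$ does not depend on $g$. Recovering $A$ from it means solving the nonlinear equation $a*A=R(A)$, which degenerates at zero.

\subsection{Stability of the inverse problem}
Let $\rho=\rho(\alpha)$ be the infimum of the positive real parts of the roots of \eqref{char}, with $\inf\emptyset=\infty$.

\begin{proposition}\label{P:roots}
There is $\alpha^*\in(4,5)$ such that $\rho(\alpha)-3\alpha/2$ is positive for $\alpha<\alpha^*$, zero at $\alpha^*$ and negative for $\alpha>\alpha^*$. For $\alpha\ge\alpha^*$, we have $\rho>0$, and the roots with real part $\rho$ form one pair $s_1,\bar s_1$ of simple non-real roots. Moreover, $\rho(\alpha)\to0$ as $\alpha\to\infty$.
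\end{proposition}

Numerically, $\alpha^*\approx4.2$. If $\alpha\ge\alpha^*$, put $r=\rho$. Otherwise fix $r>3\alpha/2$ with $r<\rho\wedge\frac{3\alpha+1}2$, and with $r<\alpha+1$ if $\alpha<2$. For two rank curves, put $u_*=A(B)\wedge\tilde A(B)$ and
\[
\cE(R,\tilde R)=\sup_{[0,u_*]}|R-\tilde R|+\int_0^{u_*}|R-\tilde R|(u)\,u^{r/\alpha-3}\dd u .
\]

\begin{theorem}\label{T:stab}
For all $\theta\in\Theta_\alpha$ and $\tilde\theta\in\Theta$,
\[
\sup_{[x_-,B]}\big(|\tilde F-F|+|\tilde A-A|\big)\le C\big(|p-\tilde p|+\cE(R,\tilde R)\big).
\]
\end{theorem}

\subsection{Construction of the estimator}
Suppose that there is no noise, and that we have $J$ independent copies of $g(Y_i)$ for each $i=1,2$. Let $\hat G_i(z)$ be the proportion of the $i$-th sample in $(0,z]$. Put $u_\alpha=J^{-\alpha/(3\alpha+2\gamma)}$ and
\[
\omega_\alpha(u)=\sqrt{\bar u/J}\,\Big(2+\log\frac{\bar u}{u_\alpha}\wedge\log\frac1{\bar u}\Big),\qquad\bar u=u\vee u_\alpha .
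\]
This weight is nondecreasing on $[0,1]$ and at most $2J^{-1/2}$. For $\theta\in\Theta_\alpha$, let
\[
T_J(\theta)=\max_{i=1,2}\ \sup_{z\ge0}\frac{|\hat G_i(z)-G_i(z)|}{\omega_\alpha(G_1(z))}.
\]
Following the minimum distance method \cite{Wolfowitz}, we choose $\hat\theta\in\Theta$ with $T_J(\hat\theta)\le\inf_\Theta T_J+1$. The criterion is continuous in $(\alpha,G_1,G_2)$ for the uniform norm, and these triples form a separable set. Hence $\hat\theta$ can be chosen measurably from a fixed countable set. The same applies to the two other estimators below.

\subsection{Risk bounds and speed of convergence}

\begin{theorem}\label{T:minimax}
Assume that there is no noise. Let $\alpha\in[\gamma,\bar\alpha]$, and let $v_J(\alpha)$ be given by \eqref{rate}.
\begin{enumerate}
\item[(i)] For $J\ge2$,
\[
\sup_{\theta\in\Theta_\alpha}\E_\theta\big[d_1(\hat\theta,\theta)+d_2(\hat\theta,\theta)\big]\le C\,v_J(\alpha)\big(1+\mathbf 1_{\alpha=\alpha^*}\log^2J\big).
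\]
\item[(ii)] Suppose that the two samples are independent, that $L$ is large enough and that $x_-$ is small enough. Then, for $i=1$ and for $i=2$,
\[
\liminf_{J\to\infty}\ v_J(\alpha)^{-1}\inf_{\check\theta}\sup_{\theta\in\Theta_\alpha}\E_\theta\,d_i(\check\theta,\theta)>0,
\]
where the infimum is over all estimators. This remains true if $\lambda=1$ is known.
\end{enumerate}
\end{theorem}

\begin{remark}
The threshold depends neither on $\gamma$ nor on the number $n_0$ of derivatives. It has a simple heuristic explanation. At the jump size $x$, the rank curve is of order $x^{2\alpha}$ and is observed with an error $(x^\alpha/J)^{1/2}$. A relative error made at size $x$ changes the unit, which is harmless. It also creates an oscillation in $\log x$, which reaches size $1$ damped by the factor $x^\rho$. The contribution of size $x$ is thus $J^{-1/2}x^{\rho-3\alpha/2}$.
\end{remark}

\begin{theorem}[Linked channels]\label{T:linked}
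From $J$ independent copies of the pair $(g(Y_1),g(Y_2))$, one can construct an estimator, not depending on $\alpha$, such that $\sup_{\Theta_\alpha}\E[d_1+d_2]\le CJ^{-1/2}$ for every $\alpha\in[\gamma,\bar\alpha]$.
\end{theorem}

\begin{theorem}[Unknown noise]\label{T:noise}
Restrict $\Theta$ to scales whose difference quotients on $[0,B]$ lie in $[1/L,L]$. Assume that the characteristic function of the noise satisfies $|\varphi_\varepsilon(u)|\ge L^{-1}(1+|u|)^{-b}$ for some $b\ge0$. From $J$ independent copies of $Z_i$ for each $i=0,1,2$, one can construct an estimator, not depending on $\alpha$, $b$ or $\nu$, such that $\sup_{\Theta_\alpha}\E[d_1+d_2]\le CJ^{-c}$. The constants $C,c>0$ depend on $\nu$ only through $b$ and $L$.
\end{theorem}

\section{Proofs}\label{S:proofs}

\subsection{Proof of Proposition \ref{P:cauchy}}
Put $\phi(x)=h(x)/x$, $E_s=\{y+z\le s\}$ and $E_s'=\{h(y)+h(z)\le h(s)\}$. Both sets lie in $(0,s]^2$, and $E_s\setminus E_s'$ and $E_s'\setminus E_s$ have the same measure. Integrating (H) shows that, for each fixed $\eta\in(0,1)$,
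\begin{equation}\label{doubling}
a\asymp A(s)/s\quad\text{a.e.\ on }[\eta s,s],\ \text{uniformly in }s\le x_* .
\end{equation}
In particular, a subinterval of $(0,s]$ of length $l$ that meets $[s/2,s]$ has mass at most $ClA(s)/s$.

\step1{Two inequalities}
Let $0<4x\le s\le x_*$ and $e(y)=h(y)/\phi(s)-y$. Then $e^-(y)\le y$ and $E_s'=\{y+z+e(y)+e(z)\le s\}$. We claim that
\begin{align}
e\le0\text{ on }[x,s]&\ \Longrightarrow\ \int_0^{s/2}e^-\dd\mu\le C\int_0^xe^+\dd\mu,\label{H1}\\
e\ge0\text{ on }[x,s]&\ \Longrightarrow\ \int_0^{s/2}\Big(e^+\wedge\frac s4\Big)\dd\mu\le C\int_0^xe^-\dd\mu.\label{H2}
\end{align}
In the first case, $E_s'\setminus E_s$ contains the pairs with $y\le s/2$ and $s-y<z\le s-y+e^-(y)$. Up to symmetry, a pair in $E_s\setminus E_s'$ satisfies either $y<x\le z$ and $s-y-e^+(y)<z\le s-y$, or $y,z<x$ and $e(y)>s/4$. Each of these two sets has measure at most $Cs^{-1}A(s)\int_0^xe^+\dd\mu$. With \eqref{doubling}, this gives \eqref{H1}.

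In the second case, $E_s\setminus E_s'$ contains the pairs with $y\le s/2$ and $s-y-(e^+(y)\wedge s/4)<z\le s-y$. Up to symmetry, a pair in $E_s'\setminus E_s$ satisfies $y<x$ and $s-y<z\le s-y+e^-(y)$. This gives \eqref{H2}.

\step2{The function $\phi$ is bounded above and below on $(0,x_*]$}
Let $N\ge8$ and $x<x_*$. Suppose that $\phi(x)>N\phi(x_*)$, and let $s$ be the first point after $x$ with $\phi(s)=\phi(x)/N$. Then $e\ge0$ on $[x,s]$. Since $h$ increases, $s\ge Nx$ and $e\ge(N-2)x$ on $[x,2x]$. By \eqref{H2}, $Nx\,\mu((x,2x])\le CxA(x)$. This is false for a large fixed $N$.

Suppose that $\phi(x)<\phi(x_*)/N$, and let $s$ be the first point after $x$ with $\phi(s)=N\phi(x)$. Then $e(y)\le x/N-y$ on $(0,x]$, and $e\le0$ on $[x/N,s]$. By \eqref{H1} with $x/N$ in place of $x$, we get $x\,\mu((x/4,x/2])\le CxA(x)/N$. This is again false for large $N$.

\step3{The function $h$ is linear near zero}
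Let $m$ and $M$ be the infimum and supremum of $\phi$ on $(0,x_*]$. Take $s\le x_*$ with $s'=h(s)/M\ge s/2$. The set $E_s'$ contains $E_{s'}$, and also the pairs with $y\le s'/2$ and $s'-y<z\le s'-h(y)/M$. Moreover, $E_s\setminus E_{s'}$ has measure at most $C(s-s')A(s)^2/s$. Hence
\begin{equation}\label{H3}
\int_0^{s/4}\Big(y-\frac{h(y)}M\Big)\mu(\mathrm dy)\le C\Big(1-\frac{\phi(s)}M\Big)sA(s).
\end{equation}
If $M$ is attained, it follows that $h(y)=My$ near zero.

Otherwise $m<M$, and $\phi(s_n)\to M$ along some sequence $s_n\to0$. By \eqref{H3} and \eqref{doubling}, the increasing functions $y\mapsto h(s_ny)/s_n$ converge to $My$ in $L^1_{\rm loc}(0,1/4)$, hence locally uniformly. Put $c=(m+M)/2$ and fix $\eta\le1/20$. For large $n$, $\phi\ge(c+M)/2$ on $[\eta s_n,s_n/5]$. If $\phi$ reaches $c$ on $[s_n/5,x_*]$, apply \eqref{H2} at the first such point, with $x=\eta s_n$. We get
\[
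s_n\,\mu((s_n/20,s_n/10])\le C\eta s_nA(s_n),
\]
with $C$ independent of $\eta$ and $n$. This is false for small $\eta$. Thus $\phi>c$ on $[s_n,x_*]$ for all large $n$, which contradicts $m<c$.

\step4{Continuation}
We may assume that $h(y)=y$ near zero. If $\phi>1$ somewhere, choose $s$ with $\phi(s)=\max_{(0,s]}\phi>1$. Then $E_s'$ contains $E_s$ and a neighbourhood of $(y,s-y)$ for small $y$. Since $\mu$ has full support, this contradicts \eqref{cauchy}. If $\phi<1$ somewhere, choose $s$ with $\phi(s)=\min_{(0,s]}\phi<1$. Then $E_s'\subset E_s$, and $E_s'$ misses such a neighbourhood, again a contradiction.\qed

\subsection{Proof of Theorem \ref{T:ident}}
The law of $Z_0$ gives $\tilde\nu=\nu$. Since $\varphi_\varepsilon\ne0$ near zero, the characteristic functions of $g(Y_t)$ and $\tilde g(\tilde Y_t)$ agree near zero for $t=1,2$. Both variables are nonnegative, so the difference of these functions is holomorphic in the upper half-plane and continuous on its closure. By Schwarz reflection it vanishes identically. Thus $g(Y_t)$ and $\tilde g(\tilde Y_t)$ have the same law, and the atom at zero gives $\tilde\lambda=\lambda$.

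As $Y_1$ and $\tilde Y_1$ are unbounded, $g$ and $\tilde g$ have the same range. Hence $h=\tilde g^{-1}\circ g\in\cG$, and $\tilde Y_t$ has the law of $h(Y_t)$ for $t=1,2$. For independent copies $U,U'$ of $Y_1$, it follows that $h(U+U')$ and $h(U)+h(U')$ have the same law. They coincide when $UU'=0$, so \eqref{cauchy} holds.

The support of $\mu$ contains $(0,x_*]$ and is stable under addition, so it is full. Among $n$ summands with sum $x$, one is at least $x/n$. Therefore $f^{*n}(x)\le n^2KF(x)^n/x$ on $(0,x_*]$. This gives $a(x)\asymp F(x)/x$ and $A\asymp F$, so $A$ satisfies (H). By Proposition~\ref{P:cauchy}, $h(x)=cx$. Uniqueness of the L\'evy measure then gives $\tilde F(c\,\cdot)=F$.\qed

\subsection{Proof of Theorem \ref{T:stab}}\label{S:stabproof}
We write $b=O_n(x^\sigma)$ when $|b^{(j)}(x)|\le Cx^{\sigma-j}$ for $0\le j\le n$. We call $a$ \emph{regular of index $\alpha$} if, on $(0,B]$,
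\begin{equation}\label{regular}
a(x)\asymp x^{\alpha-1},\qquad a(x)=\alpha\beta x^{\alpha-1}+O_{n_0}(x^{\alpha+\gamma-1})\quad\text{for some }\beta\asymp1 .
\end{equation}
This holds on $\Theta_\alpha$ by Lemma~\ref{L:basic}. Steps 1 to 3 use only that $a$ and $\tilde a$ are regular of the same index. Put
\[
c_\alpha=\frac{\Gamma(\alpha+1)^2}{\Gamma(2\alpha+1)},\qquad k=\lfloor\alpha/2\rfloor+1\le n_0,\qquad\gamma_0=\gamma\wedge\tfrac12 .
\]
Then $r+\gamma_0<\alpha+k+1$. We denote by $w_k$ the $k$-fold primitive of a function $w$, started at zero.

\step1{A renewal equation}
Choose $C_0>1$ such that $\tilde A(x/C_0)<A(x)<\tilde A(C_0x)$ on $(0,B/C_0]$. For $c\in[1/C_0,C_0]$, put $\tilde A_c=\tilde A(c\,\cdot)$, $w=\tilde A_c-A$ and $b=a+\tilde A_c'$ on $(0,B_c]$, where $B_c=B(1\wedge c^{-1})$. Rescaling does not change the rank curve, so we have the exact identity
\begin{equation}\label{linear}
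b*w=\tilde R(\tilde A_c)-R(A)=mw+E,\qquad E=(\tilde R-R)(A\wedge\tilde A_c).
\end{equation}
Here $m(x)$ is the mean, between $A(x)$ and $\tilde A_c(x)$, of $R'$ if $w(x)\le0$ and of $\tilde R'$ otherwise. With $\bar\beta=\beta+c^\alpha\tilde\beta$, put $m_0=c_\alpha\bar\beta x^\alpha$ and $b_0=\alpha\bar\beta x^{\alpha-1}$. By \eqref{regular} and Lemma~\ref{L:basic},
\[
m\asymp x^\alpha,\qquad m-m_0=O(x^{\alpha+\gamma}),\qquad b-b_0=O_k(x^{\alpha+\gamma-1}).
\]
Set $x=e^\tau$, $v(\tau)=x^{-\alpha}w(x)$ and $V(\tau)=x^{-\alpha-k}w_k(x)$. For $t>0$, let
\begin{equation}\label{kernels}
\kappa(t)=\frac\alpha{c_\alpha}(1-e^{-t})^{\alpha-1}e^{-(\alpha+1)t},\qquad\varpi(t)=\frac{(1-e^{-t})^{k-1}}{(k-1)!}e^{-(\alpha+1)t}.
\end{equation}
Then $\kappa$ is a probability density, whose mean we denote by $\mathfrak m$, and $V=\varpi*v$. Dividing \eqref{linear} by $m_0x^\alpha$ gives
\[
v-\kappa*v=\xi:=\xi_0+\xi_1,\qquad\xi_0=-\frac E{m_0x^\alpha},\qquad\xi_1=\frac{(m_0-m)w+(b-b_0)*w}{m_0x^\alpha}.
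\]
Put $\kappa_1(t)=t^{\alpha-1}\mathbf 1_{0<t<\log4}$ and $\kappa_2(t)=e^{-(\alpha+k+1)t}\mathbf 1_{t>0}$. Lemma~\ref{L:parts}, with $z=x$, gives for $\tau\le-\log C_0$
\begin{equation}\label{Xi}
|\xi_1|\le C\,\Xi,\qquad\Xi(\tau):=e^{\gamma_0\tau}\big(|v|+\kappa_1*|v|+\kappa_2*|V|\big)(\tau).
\end{equation}
The primitive $V$ is needed because $r$ may exceed the decay rate $\alpha+1$ of $\kappa$.

\step2{Choice of the unit and control near zero}
As $\tau\to-\infty$, $v=v_\infty+O(e^{\gamma\tau})$ for a constant $v_\infty$, and so $\xi=O(e^{\gamma\tau})$. Iterating the renewal equation gives $v=v_\infty+U*\xi$, with $U=\sum_{n\ge0}\kappa^{*n}$. By Lemma~\ref{L:renewal},
\begin{equation}\label{repr}
v=N+Q_0*\xi,\qquad V=\Big(\int\varpi\Big)N+Q_1*\xi,\qquad N(\tau)=v_\infty+\frac1{\mathfrak m}\int_{-\infty}^\tau\xi,
\end{equation}
where $|Q_i|([n,n+1))\le Ce^{-rn}$. Integrating $\xi=v-\kappa*v$ shows that
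\[
N(\tau)=\frac1{\mathfrak m}\int_0^\infty v(\tau-t)\Big(\int_t^\infty\kappa\Big)\dd t .
\]
Fix $\tau_1\le-\log C_0$. The number $N(\tau_1)$ is continuous in $c$, negative at $c=1/C_0$ and positive at $c=C_0$. \emph{We choose $c$ so that $N(\tau_1)=0$.}

The perturbation $\xi_1$ can now be absorbed, as in Levinson's method for differential equations. Write $\|\xi\|=\int_{-\infty}^{\tau_1}e^{r\tau}|\xi|\dd\tau$. Then $|N(\tau)|\le Ce^{-r\tau}\|\xi\|$ for $\tau\le\tau_1$. Also $\int_{[0,T]}e^{(r+\gamma_0)t}|Q_i|(\mathrm dt)\le Ce^{\gamma_0T}$. By \eqref{repr} and Fubini's theorem,
\[
\mathcal I:=\int_{-\infty}^{\tau_1}e^{(r+\gamma_0)\tau}(|v|+|V|)\dd\tau\le Ce^{\gamma_0\tau_1}\|\xi\| .
\]
Since $r+\gamma_0<\alpha+k+1$, \eqref{Xi} gives $\|\xi_1\|\le C\|\Xi\|\le C\mathcal I$. These quantities are finite because $v$ is bounded, and the constants do not depend on $\tau_1$ or $c$. Hence, for all $\tau_1$ below a fixed constant,
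\begin{equation}\label{core}
\|\xi_1\|+\|\Xi\|+\mathcal I\le Ce^{\gamma_0\tau_1}\|\xi_0\|,
\end{equation}
with $C$ independent of $\tau_1$. The substitution $u=(A\wedge\tilde A_c)(x)$ gives $\|\xi_0\|\le C\cE$, where $\cE=\cE(R,\tilde R)$.

\step3{Propagation}
Fix such a $\tau_1$, with $z=e^{\tau_1}\le(x_-\wedge C_0^{-1})/4$. By \eqref{core}, $\int_0^z|w_k|+\int_{z/4}^z|w|\le C\cE$. Put $\sigma=\alpha\wedge1$. For $x\in(z,B_c]$, \eqref{linear} and Lemma~\ref{L:parts} give
\[
|w(x)|\le C\cE\,(x-z)^{\sigma-1}+C\int_z^x(x-y)^{\sigma-1}|w(y)|\dd y .
\]
Iteration produces a convergent series with denominators $\Gamma(n\sigma)$, and yields $|w(x)|\le C\cE(x-z)^{\sigma-1}$. Therefore
\begin{equation}\label{weak}
[w]_{z,k}:=\int_0^z|w_k|+\int_{z/4}^{2z}|w|+\sup_{[2z,B_c]}|w|\le C\cE .
\end{equation}
Lemma~\ref{L:finish} now proves the theorem when $\tilde\alpha=\alpha$.

\step4{Different indices}
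We may assume that $\cE$ is small. By Lemma~\ref{L:basic}(c), $0<|\tilde\alpha-\alpha|\le C\cE^\iota$. Put $\eta=\cE^n$, for a large fixed $n$. Multiply the L\'evy density $\tilde\lambda\tilde f$ on $(0,B]$ by $(1+\eta/x)^{\tilde\alpha-\alpha}$, and mark the resulting objects with a bar. The new L\'evy density is $\tilde\lambda x^{\alpha-1}\tilde\ell(x)(x+\eta)^{\tilde\alpha-\alpha}$. Its last factor is bounded above and below. With $\gamma'=\gamma\wedge(\iota/n)$, we have, for $0\le j\le n_0$,
\[
\Big|x^j\frac{\mathrm d^j}{\mathrm dx^j}\big((x+\eta)^{\tilde\alpha-\alpha}-\eta^{\tilde\alpha-\alpha}\big)\Big|\le C|\tilde\alpha-\alpha|\log(1+x/\eta)\le Cx^{\gamma'} .
\]
Thus $a$ and $\bar a$ are regular of index $\alpha$, with $\gamma'$ in place of $\gamma$.

Splitting at $\sqrt\eta$ shows that the L\'evy measure has changed by $O(\eta^{\gamma/2})$ in total variation. Hence $\bar A-\tilde A$ and $\bar D-\tilde D$ are $O(\eta^{\gamma/2})$. So is $\bar R-\tilde R$ on $[0,\bar A(B)\wedge\tilde A(B)]$, because rank curves are Lipschitz up to the value of their $A(B)$. By this Lipschitz property and \eqref{holder}, $\cE(R,\bar R)\le C\cE$ when $n$ is large. Steps 1 to 3 give \eqref{weak} for $\bar A_c-A$, hence for $\tilde A_c-A$. Lemma~\ref{L:finish} concludes.\qed

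\subsection{Proof of Theorem \ref{T:minimax}(i)}
Let $\theta\in\Theta_\alpha$ be the true parameter, $\tilde\theta=\hat\theta$ and $K_J=1+T_J(\theta)$. We may assume that $J$ is large. If $G_1(z)\le u$, then $G_2(z)\le2u$. Conditioning on the number of observations in this range and applying the Dvoretzky--Kiefer--Wolfowitz inequality gives
\[
\E\sup_{z:\,G_1(z)\le u}|\hat G_i-G_i|^2(z)\le Cu/J .
\]
We sum over the levels $u=e^ju_\alpha$. The logarithms in $\omega_\alpha$ give $\E K_J^2\le C\sum_{j\ge1}j^{-2}\le C$. In particular $\PP(K_J>J^{1/4})\le CJ^{-1/2}$. As the losses are bounded, we may work on $\{K_J\le J^{1/4}\}$.

By definition of the estimator, $|G_i-\tilde G_i|\le K_J(\omega_\alpha(G_1)+\omega_{\tilde\alpha}(\tilde G_1))\le4K_JJ^{-1/2}$. Letting $z\to\infty$ gives $|p-\tilde p|\le4K_JJ^{-1/2}$. By Lemma~\ref{L:curves}(a), $|R-\tilde R|\le CK_J(\omega_\alpha+\omega_{\tilde\alpha})$ on $[0,u_*]$. Lemma~\ref{L:basic}(c) then gives $|\alpha-\tilde\alpha|\le CJ^{-\iota/4}$. Hence $\omega_{\tilde\alpha}\asymp\omega_\alpha$ and $u_\alpha^{\gamma/\tilde\alpha}\asymp u_\alpha^{\gamma/\alpha}$.

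We have $\omega_\alpha(u_\alpha)=2u_\alpha^{2+\gamma/\alpha}$. Lemma~\ref{L:basic}(b), at $u=u_\alpha$, shows that $|c_\alpha-c_{\tilde\alpha}|\le CK_Ju_\alpha^{\gamma/\alpha}$. By the same lemma, $|R-\tilde R|(u)\le CK_Ju_\alpha^{\gamma/\alpha}u^2$ for $u\le u_\alpha$. It follows that
\[
\cE(R,\tilde R)\le CK_J\Big(J^{-1/2}+u_\alpha^{\frac{r+\gamma}\alpha}+J^{-1/2}\int_{u_\alpha}^1u^{\frac r\alpha-\frac52}\Big(2+\log\frac u{u_\alpha}\wedge\log\frac1u\Big)\dd u\Big).
\]
The bracket is $O(J^{-1/2})$ if $r>3\alpha/2$, $O(J^{-1/2}\log^2J)$ if $r=3\alpha/2$, and $O(u_\alpha^{(r+\gamma)/\alpha})$ if $r<3\alpha/2$. We conclude with Proposition~\ref{P:roots}, Theorem~\ref{T:stab} and Lemma~\ref{L:curves}(b).\qed

\subsection{Proof of Theorem \ref{T:minimax}(ii)}
We use Le Cam's two-point method \cite[Chapter 2]{Tsybakov}. It suffices to find two parameters whose sample laws are at total variation distance at most $1/2$, and such that no estimate is within $cv_J$ of both. The first parameter has $\lambda=1$, $g(x)=x$ and the Gamma density $f(x)\propto x^{\alpha-1}e^{-\vartheta x}$ with median $1$.

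Let $\chi\ne0$ be smooth with compact support in $(x_-,1)$, and let $c_0$ be small. Add $c_0J^{-1/2}\chi$ either to $F$ or to $g^{-1}$. In the first case, the squared Hellinger distance between the laws of the paths on $[0,2]$ is $O(c_0^2/J)$. In the second case, the same bound holds for each marginal, whose density is smooth and positive on $(0,\infty)$. This proves the lower bound $J^{-1/2}$ for both losses.

From now on $\alpha>\alpha^*$ and $J$ is large. We perturb the rank curve near zero, and construct a model that realises the perturbed curve up to a negligible error.

\step1{The perturbed equation}
We have
\[
a(x)=pe^{-\vartheta x}\sum_{n\ge1}\frac{\vartheta^{n\alpha}x^{n\alpha-1}}{n!\,\Gamma(n\alpha)},
\]
and $a*a$ is the same series with its $n$-th term multiplied by $p(2^n-2)$. These factors increase to infinity. Hence so does $M(x)=a*a(x)/a(x)=R'(A(x))$. The bound $x^{n\alpha}\le\Gamma(n\alpha+1)\delta^{-n\alpha}e^{\delta x}$ shows that, for every $\delta>0$,
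\begin{equation}\label{subexp}
e^{\vartheta x}a(x)+xM'(x)\le C_\delta e^{\delta x}.
\end{equation}
Moreover, $R=O_n(u^2)$ on $(0,A(X)]$ for all fixed $n$ and $X$. Put
\[
x_0=J^{-1/(3\alpha+2\gamma)},\quad u_0=A(x_0),\quad\epsilon=c_0x_0^\gamma,\quad\tilde R(u)=R(u)+\epsilon u_0^2\,\chi(u/u_0).
\]
Here $\chi\ge0$ is now a nonzero smooth function supported in $(1,1+\eta_0)$, with $\eta_0=1\wedge|\Im s_1|^{-1}$. Thus $\tilde R-R=\epsilon\,O_n(u^2)$ and $\tilde R'\ge R'/2$. Define $\tilde a=a$ on $(0,x_0]$, and beyond $x_0$ by
\begin{equation}\label{volterra}
\tilde R'(\tilde A)\,\tilde a=\tilde a*\tilde a,\qquad\tilde A(x)=\int_0^x\tilde a .
\end{equation}
Picard iteration gives a continuous positive local solution, and $\tilde a*\tilde A=\tilde R(\tilde A)$. Suppose that it exists on $(0,X)$, with $\tilde A<q:=1-p$. Then $\tilde a*\tilde a\le2q\sup_{(0,X/2]}\tilde a$, so $\tilde a$ is bounded. Also $\tilde R(\tilde A(X))<\tilde A(X)^2\le q^2=\tilde R(q)$, so $\tilde A(X)<q$. The solution is therefore global.

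\step2{The perturbed scale}
Put $H=A^{-1}\circ\tilde A\in\cG$ and $w=\tilde A-A$. We claim that
\begin{equation}\label{Hbound}
|H(x)/x-1|<C_1\epsilon\qquad\text{for all }x>0 .
\end{equation}
On $[x_0,2x_0]$ we have $R(\tilde A)-R(A)=2a*w+O(\epsilon u_0^2)$, and $R'\ge cx_0^\alpha$ on $[u_0,q)$. Hence $|w(x)|\le C\epsilon x_0^\alpha+Cx_0^{-1}\int_{x_0}^x|w|$. Gronwall's lemma gives \eqref{Hbound} on $(0,2x_0]$, and $\tilde A(2x_0)>2u_0$.

Suppose that \eqref{Hbound} first fails at $x>2x_0$, so that $H(x)=cx$ with $c=1\pm C_1\epsilon$. Then $\tilde A-A_c$ has a strict constant sign on $(0,x)$, where $A_c=A(c\,\cdot)$. This contradicts
\[
(\tilde a+A_c')*(\tilde A-A_c)(x)=\tilde R(\tilde A(x))-R(A_c(x))=0 .
\]
So \eqref{Hbound} holds. In particular $\tilde A(\infty)=q$.

\step3{Derivatives and tail}
The function $w$ vanishes on $[0,x_0]$, and \eqref{volterra} gives
\begin{equation}\label{diff}
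\tilde R'(\tilde A)\,w'=2a'*w+w'*w'-\big(\tilde R'(\tilde A)-R'(A)\big)a .
\end{equation}
The term $w'*w'(x)$ involves $w$ only on $[0,x-x_0]$. Induction over the intervals $[0,lx_0]$ thus shows that $w$ is smooth.

Fix $X$. By \eqref{Hbound}, $|w|\le C\epsilon x^\alpha$ on $(0,X]$. For $x\le X$, let $S_j(x)=\sup_{y\le x}y^{1-\alpha}|\cD^jw'(y)|$, where $\cD$ is the derivation of Appendix~\ref{A:lemmas}. Equation \eqref{diff} gives $S_0\le C\epsilon+CS_0^2$, so $S_0\le C\epsilon$ by continuity. If $S_0,\dots,S_{j-1}$ are $O(\epsilon)$, applying $\cD^j$ to \eqref{diff} gives $S_j\le C\epsilon+C\epsilon S_j$. Consequently,
\begin{equation}\label{local}
w'=\epsilon\,O_{n_0}(x^{\alpha-1})\quad\text{on each fixed }(0,X].
\end{equation}

For $\sigma\in(0,\vartheta)$, the norm $|b|_\sigma=\int_0^\infty e^{\sigma x}|b|+\sup_xe^{\sigma x}|b|$ is submultiplicative for convolution. For $x\ge2x_0$, \eqref{diff} reads
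\[
M(H)\,w'=(2a+w')*w'-(M(H)-M)\,a .
\]
The last term has norm $O(\epsilon)$, by \eqref{subexp} and \eqref{Hbound}. Choose $X$ with $M(X/2)\ge4|a|_\sigma$, and use \eqref{local} on $(0,X]$. The continuous function $S(x)=|w'\mathbf 1_{[0,x]}|_\sigma$ then satisfies $S\le C\epsilon+S/2+CS^2$. Hence $|w'|_\sigma\le C_\sigma\epsilon$.

\step4{The second parameter}
With $\exp_*$ and $\log_*$ denoting convolution power series, set
\[
\tilde f=f+\log_*\big(\delta_0+p^{-1}w'*\exp_*(-f)\big),\qquad\tilde F(x)=\int_0^x\tilde f .
\]
Then $p\exp_*\tilde f=p\delta_0+\tilde a$, $\int\tilde f=1$ and $|\tilde f-f|_\sigma\le C_\sigma\epsilon$. The difference $\tilde f-f$ vanishes on $(0,x_0]$. By \eqref{local} and \eqref{conv}, it is $\epsilon\,O_{n_0}(x^{\alpha-1})$ on $(0,2B]$. Since $\epsilon\le c_0x^\gamma$ on its support, it is also $c_0\,O_{n_0}(x^{\alpha+\gamma-1})$ there.

Put $X_J=4\vartheta^{-1}\log J$, and fix $\sigma\in(\vartheta/2,\vartheta)$ so close to $\vartheta$ that $\epsilon e^{(\vartheta-\sigma)X_J}\to0$. Then $\tilde f>0$ on $(0,X_J]$, and $\int\tilde f^-\le J^{-2}$. Let $F_1$ have density $\tilde f^+/\int\tilde f^+$, and let $c_1=1+O(\epsilon)$ be its median. The second parameter is
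\[
\lambda_2=1,\qquad F_2=F_1(c_1\,\cdot),\qquad g_2=H(c_1\,\cdot).
\]
Both parameters belong to $\Theta_\alpha$ when $L$ is large enough.

Under the second parameter, the two marginals are within $O(J^{-2})$, in total variation, of the images by $H$ of $p\delta_0+\tilde a$ and of its convolution square. The first image is exactly $p\delta_0+a$. The second has mass $p^2$ at zero and gives mass $2pA(z)+\tilde R(A(z))$ to $(0,z]$. Its chi-square divergence from the law of $Y_2$ is
\[
\int\frac{(\tilde R'-R')^2}{2p+R'}\dd u\le C\epsilon^2u_0^3\le\frac{Cc_0^2}J .
\]
For small $c_0$, the laws of the pair of independent samples are thus at total variation distance at most $1/2$.

\step5{Separation}
By \eqref{local}, $\tilde a$ is regular of index $\alpha$, uniformly in $J$. We apply Steps 1 and 2 of Section~\ref{S:stabproof} to $a$ and $\tilde a$, and adopt their notation. In particular, $r=\rho$ and now $w=\tilde A_c-A$.

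The function $\xi_0$ has constant sign. Its support lies in an interval of length at most $\eta_0$, located at $\log x_0+O(1)$, because $\log(A\wedge\tilde A_c)$ has slope at least $1$ in $\tau$ there. Hence
\[
\|\xi_0\|\asymp\epsilon x_0^\rho\asymp v_J,\qquad\Big|\int e^{s_1\tau}\xi_0(\tau)\dd\tau\Big|\ge\tfrac12\|\xi_0\| .
\]
Let $W=[\tau_1-2\pi/|\Im s_1|,\tau_1]$, with $\tau_1$ fixed. By Lemma~\ref{L:renewal}, the function $e^{\rho\tau}Q_0*\xi_0(\tau)$ is on $W$ a full period of a sinusoid, up to $o(\|\xi_0\|)$ as $J\to\infty$. Its amplitude is at least $c'\|\xi_0\|$, with $c'>0$ independent of $\tau_1$. On $W$ we have $N(\tau)=-\mathfrak m^{-1}\int_\tau^{\tau_1}\xi_1$. By \eqref{repr} and \eqref{core},
\[
\int_We^{\rho\tau}|v-Q_0*\xi_0|\dd\tau\le C\|\xi_1\|\le Ce^{\gamma_0\tau_1}\|\xi_0\| .
\]
By \eqref{Fformula}, $p(\tilde F(c\,\cdot)-F)=w+d*w$, where $d=O_k(x^{\alpha-1})$. Lemma~\ref{L:parts} gives $x^{-\alpha}|d*w|\le C\,\Xi$. By \eqref{core}, the last display therefore also holds with $px^{-\alpha}(\tilde F(cx)-F(x))$ in place of $v$.

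Fix $\tau_1$ so negative that these errors are less than half the integral of the positive part of the sinusoid, and assume that $e^W\subset I$. Then each of $\tilde A(c\,\cdot)-A$ and $\tilde F(c\,\cdot)-F$ exceeds $c''v_J$ at some point of $I$, and is below $-c''v_J$ at another. Both functions increase with $c$. So one of the two inequalities survives when $c$ is replaced by $c_1$. This gives
\[
\sup_I|F_2-F|\ge c'''v_J,\qquad\sup_{x\in I}|g_2(x)-x|\ge c'''v_J .
\]
By \eqref{local}, $g_2$ is uniformly Lipschitz near $I$. Hence, for either loss, no estimate is within a small multiple of $v_J$ of both parameters.\qed

\subsection{Proof of Theorem \ref{T:linked}}
Let $\tilde\theta\in\Theta$ minimise, up to $J^{-1/2}$, the uniform distance between the empirical and the model distribution functions of the pair. Let $\delta$ be the uniform distance between the distribution functions under $\theta$ and $\tilde\theta$. The standard bound for the bivariate empirical process gives $\E\delta\le CJ^{-1/2}$. It suffices to show that $d_1+d_2\le C\delta$ for small $\delta$.

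We have $|p-\tilde p|\le\delta$, and $|R-\tilde R|\le C\delta$ on $[0,u_*]$ by Lemma~\ref{L:curves}(a). Let $h=\tilde A^{-1}\circ A$ on $[0,B']$, where $B'=A^{-1}(u_*)$. By \eqref{rank}, for $x\le B'$, the thresholds $g(x)$ and $\tilde g(h(x))$ have the same probability up to $O(\delta)$ under either marginal of $\tilde\theta$. Hence, for $x\le s\le B'$,
\[
\PP(0<Y_1\le x,\ Y_2\le s)=\PP(0<\tilde Y_1\le h(x),\ \tilde Y_2\le h(s))+O(\delta).
\]
The left side is $pA(x)+\int_0^xA(s-y)a(y)\dd y$, and likewise on the right. Therefore
\begin{equation}\label{joint}
\int_0^x\big[\tilde A(h(s-y))-\tilde A(h(s)-h(y))\big]a(y)\dd y=O(\delta).
\end{equation}
Fix a small $\eta>0$. For $\eta\le y\le s-\eta$, the integrand is $h(s-y)+h(y)-h(s)$ times a weight that is bounded below and bounded in $C^1$. Integration by parts gives
\[
\int\phi(y)\big[h(s-y)+h(y)-h(s)\big]\dd y=O(\delta\|\phi\|_{C^1})
\]
for $\phi$ supported in $[\eta,s-\eta]$. Let $\chi$ be an even smooth probability density supported in $[-\eta,\eta]$, and let $\bar h=h*\chi$. Taking for $\phi$ translates of $\chi$ and of $\chi'$, we get, for $x,y\ge2\eta$ with $x+y\le B'$,
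\[
h(x+y)=\bar h(x)+\bar h(y)+O(\delta),\qquad\bar h'(x)=\bar h'(y)+O(\delta).
\]
Thus $\bar h(x)=cx+c'+O(\delta)$ on $[2\eta,B'-2\eta]$, and $h(s)=cs+2c'+O(\delta)$ on $[4\eta,B']$. Averaging the latter around $5\eta$ shows that $c'=O(\delta)$. The slope $c=h(B')/B'+O(\delta)$ lies in a fixed interval $[1/C_0,C_0]$. Since $B'\vee h(B')=B$, we have $B_c=B'+O(\delta)$. Hence $w=\tilde A(c\,\cdot)-A$ is $O(\delta)$ on $[4\eta,B_c]$.

Now take $s=8\eta$ and $t\le4\eta$, and subtract \eqref{joint} at $x=s-t$ from \eqref{joint} at $x=s$. In this range $h(s)-h(y)=c(s-y)+O(\delta)$. As $\tilde A$ is monotone, this error changes the integral by $O(\delta)$. We get $\int_0^tw(y)a(s-y)\dd y=O(\delta)$, and integration by parts gives $w_1(t)=O(\delta)$. So $[w]_{16\eta,1}\le C\delta$. Lemmas~\ref{L:finish} and \ref{L:curves}(b) conclude.\qed

\subsection{Proof of Theorem \ref{T:noise}}
Let $\hat\varphi_i$ be the empirical characteristic function at date $i$, and $\varphi_i$ the characteristic function of the law $P_i$ of $g(Y_i)$. Choose $\tilde\theta$ in the restricted class so as to minimise, up to $J^{-1/2}$,
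\[
\sum_{i=1,2}\int|\hat\varphi_i-\hat\varphi_0\tilde\varphi_i|(u)\frac{\mathrm du}{1+u^2}.
\]
Each $\hat\varphi_i(u)$ has variance at most $1/J$. By the triangle inequality, the quantity $\delta=\sum_i\int|\varphi_\varepsilon||\varphi_i-\tilde\varphi_i|(1+u^2)^{-1}\dd u$ has mean $O(J^{-1/2})$.

Let $n=\lceil b\rceil+2$, $\eta\in(0,1)$ and $0\le z\le g(B)\wedge\tilde g(B)$. There is a smooth $\chi$ between $\mathbf 1_{[0,z]}$ and $\mathbf 1_{[-1,z+\eta]}$ whose Fourier transform is at most $C\eta^{-n}(1+|u|)^{-n}$ in modulus. Fourier inversion gives $P_i([0,z])\le\tilde P_i([0,z+\eta])+C\delta\eta^{-n}$, and symmetrically. Both distribution functions are $\gamma$-H\"older on $[0,g(B)\wedge\tilde g(B)]$. Optimising in $\eta$, they differ there by at most $C\delta^{\gamma/(\gamma+n)}$. This bounds $|p-\tilde p|$ and $|G_i-\tilde G_i|$. Lemmas~\ref{L:curves} and \ref{L:basic}(c), together with Theorem~\ref{T:stab}, bound $d_1+d_2$ by $C\delta^{c}$ for some $c\in(0,1)$. Jensen's inequality concludes.\qed

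\section{Conclusion and perspectives}
For positive jumps satisfying (H), the choice between an additive and a multiplicative model need not be made in advance: three marginals determine the scale, the jump law and the noise. For noiseless data and the classes $\Theta_\alpha$, keeping track of the channels improves the polynomial rate exactly when $\alpha>\alpha^*$.

We have not determined the logarithmic factor at $\alpha^*$ or the optimal rate under noise. Our proofs use the positivity of the jumps and the ratio $2$ between the dates. Finally, the estimators are defined by infinite-dimensional minimisation, and an application to the data of \cite{Robert} would need a practical algorithm.

\appendix

\section{The characteristic equation}\label{A:char}
For a measure $Q$ on $[0,\infty)$, write $\hat Q(s)=\int e^{st}Q(\mathrm dt)$. Put $\zeta=\alpha+1-s$ and $\Phi(\zeta)=\Gamma(\zeta+\alpha)/\Gamma(\zeta)$. The transforms of the kernels \eqref{kernels} extend meromorphically as
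\[
\hat\kappa(s)=\Phi(\alpha+1)/\Phi(\zeta),\qquad\hat\varpi(s)=\Gamma(\zeta)/\Gamma(\zeta+k).
\]
Equation \eqref{char} is $\hat\kappa(s)=1$. In the variable $1-s$, it is the equation of \cite{JN} for binary $\mathrm{Beta}(\alpha,\alpha)$ splitting.

\begin{proof}[Proof of Proposition \ref{P:roots}]
Let $\psi=\Gamma'/\Gamma$. Let $\Lambda$ be the logarithm of $\Phi$ in the upper half-plane that is real on $(0,\infty)$. For $\zeta=x+iy$ with $x>(1-\alpha)/2$ and $y>0$,
\[
\Im\Lambda'(\zeta)=-y\sum_{n\ge0}\big(|\zeta+n|^{-2}-|\zeta+n+\alpha|^{-2}\big)<0 .
\]
So $|\Phi(x+iy)|$ increases strictly in $y\ge0$, and it tends to infinity by Stirling's formula. In particular, $s=0$ is the only root on the imaginary axis.

For $(1-\alpha)/2<x<\alpha+1$ we have $|\Phi(x)|<\Phi(\alpha+1)$. If $x>0$, this holds because $\Phi$ increases. If $x\le0$, then $\alpha>1$, and reflection and log-convexity give
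\[
\pi|\Phi(x)|\le\Gamma(x+\alpha)\Gamma(1-x)\le\Gamma(\alpha)\le\Phi(\alpha+1).
\]
There is thus a unique $y(x)>0$ with $|\Phi(x+iy(x))|=\Phi(\alpha+1)$. Along this curve, $\Im\Lambda$ has derivative $|\Lambda'|^2/\Im\Lambda'<0$ in $x$, and it tends to $0$ as $x\uparrow\alpha+1$. The roots with $0<\Re s<(3\alpha+1)/2$ are therefore simple non-real conjugate pairs with distinct real parts. They correspond, in order, to $\Im\Lambda=2\pi,4\pi,\dots$

The line $\Re s=3\alpha/2$ is $x=1-\alpha/2$. Put $y_\alpha=y(1-\alpha/2)$ and
\[
T(\alpha,y)=\Im\Lambda(1-\alpha/2+iy)=\int_{-\alpha/2}^{\alpha/2}\Im\psi(1+t+iy)\dd t .
\]
Then $\rho-3\alpha/2$ has the sign of $2\pi-T(\alpha,y_\alpha)$. Since $\Im\psi>0$, $T$ increases strictly in $\alpha$. For integer $\alpha$, $\Phi(\zeta)=\zeta(\zeta+1)\cdots(\zeta+\alpha-1)$. Hence, for every $y>0$,
\[
T(4,y)=\tfrac{3\pi}2+\arg(2+iy)<2\pi,\qquad T(5,y)=2\pi+\arg(\tfrac52+iy)>2\pi .
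\]
It remains to prove that the continuous function $T(\alpha,y_\alpha)$ increases strictly on $[4,\infty)$.

Let $\alpha\ge4$. The number $y_\alpha$ is the zero of
\[
S(\alpha,y)=\int_{-\alpha/2}^{\alpha/2}\Re\psi(1+t+iy)\dd t-\int_{\alpha+1}^{2\alpha+1}\psi(t)\dd t,
\]
and $\partial_yS>0$. For $\Im z\ge2$, the midpoint rule gives $|\psi(z+\frac12)-\log z|\le\frac14\int_{\mathbb R}|z+t|^{-3}\dd t\le\frac18$. Also $|t+\frac12|\le5\alpha/8$ in the first integral. Its integrand is thus below $\log(0.91\alpha)$ at $y=\alpha/2$, above $\log(2.6\alpha)$ at $y=3\alpha$, and below $\log(3.5\alpha)$ in between. The second integrand lies between $\log\alpha$ and $\log(2.25\alpha)$. Hence $\alpha/2<y_\alpha<3\alpha$. By the duplication formula,
\[
2\psi(2\alpha+1)-\psi(\alpha+1)=\psi(\alpha+\tfrac12)+\log4\ge\log(4\alpha).
\]
So $\partial_\alpha S<0$ at $y_\alpha$, and $y_\alpha$ increases. For $y\ge\alpha/2$, the reflection formula gives
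\[
\partial_yT=\frac{\alpha/2}{\alpha^2/4+y^2}-\frac{\pi\sin\pi\alpha}{\cosh2\pi y-\cos\pi\alpha}\ge\frac1{y^2}-\frac1{2\pi y^2}>0 .
\]
This proves the monotonicity.

Finally, $\hat\kappa(s)\to2^s$ locally uniformly as $\alpha\to\infty$. By Hurwitz's theorem, some root tends to $2\pi i/\log2$. Its real part is positive, since $|\hat\kappa(s)|<1$ when $\Re s\le0$ and $s\ne0$. Thus $\rho\to0$.
\end{proof}

The next lemma is a renewal expansion obtained by a contour shift, as in \cite[Section 3]{JN}. The point here is that the poles of $\hat\kappa$ and $\hat\varpi$ do not obstruct the shift.

\begin{lemma}\label{L:renewal}
Let $U=\sum_{n\ge0}\kappa^{*n}$. On $[0,\infty)$,
\[
U=\frac{\mathrm dt}{\mathfrak m}+Q_0,\qquad\varpi*U=\hat\varpi(0)\frac{\mathrm dt}{\mathfrak m}+Q_1,\qquad|Q_i|([n,n+1))\le Ce^{-rn}.
\]
If $\alpha\ge\alpha^*$, then $Q_0-\delta_0$ has density $\Re(b_1e^{-s_1t})+O(e^{-r't})$, with $b_1\ne0$ and $r'>\rho$.
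\end{lemma}

\begin{proof}
For $\Re s<0$, the transforms of $U$ and $\varpi*U$ are
\[
\frac{\Phi(\zeta)}{\Phi(\zeta)-\Phi(\alpha+1)},\qquad\frac{\Gamma(\zeta+\alpha)/\Gamma(\zeta+k)}{\Phi(\zeta)-\Phi(\alpha+1)}.
\]
In $\Re s<(3\alpha+1)/2$, their only poles are roots of \eqref{char}. In vertical strips, $\hat\kappa=O(|\Im s|^{-\alpha})$ and $\hat\varpi=O(|\Im s|^{-k})$ at infinity.

If $\alpha\ge2$, then $k\ge2$, and the transforms of $U-\delta_0$ and $\varpi*U$ are integrable on vertical lines that avoid the roots. Move the inversion integral to $\Re s=r$ if $\alpha<\alpha^*$, and to $\Re s=r'$, slightly beyond $\rho$, otherwise. The pole at $0$ gives the constant terms. In the second case, the simple poles $s_1,\bar s_1$ give the oscillating term.

If $\alpha<2$, then $r<\alpha+1$, so $\hat\kappa(r)$ and $\hat\varpi(r)$ are convergent integrals. The first $l$ terms of either series thus satisfy the required bound. For $l\alpha>1$, the remainder has an integrable transform, and the same shift applies.
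\end{proof}

\section{Useful lemmas}\label{A:lemmas}
The operator $\cD b=(xb)'$ satisfies $\cD(b_1*b_2)=\cD b_1*b_2+b_1*\cD b_2$, as one sees by substituting $y=xt$ in the convolution. Hence, for $\sigma>0$,
\begin{equation}\label{conv}
b_1,\dots,b_l=O_n(x^{\sigma-1})\quad\Longrightarrow\quad b_1*\dots*b_l=\frac{C^l}{\Gamma(l\sigma)}\,O_n(x^{l\sigma-1}),
\end{equation}
uniformly in $l$. Convolution series with geometrically bounded coefficients therefore converge, with their derivatives, on bounded intervals.

\begin{lemma}\label{L:basic}
\textup{(a)} If $\theta\in\Theta_\alpha$, then $a$ satisfies \eqref{regular}.

\textup{(b)} If $a$ satisfies \eqref{regular}, then, on $(0,A(B)]$,
\[
R'(u)\asymp u,\qquad R'(u)=2c_\alpha u\,(1+O(u^{\gamma/\alpha})),\qquad R(u)=c_\alpha u^2(1+O(u^{\gamma/\alpha})).
\]
The constants in \textup{(a)} and \textup{(b)} are uniform over $\Theta$.

\textup{(c)} There is $\iota>0$ such that $|\alpha-\tilde\alpha|+\cE(R,\tilde R)\le C\sup_{[0,u_*]}|R-\tilde R|^\iota$ for all $\theta\in\Theta_\alpha$ and $\tilde\theta\in\Theta$.
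\end{lemma}

\begin{proof}
By \eqref{conv}, $a=p\lambda f+O_{n_0}(x^{2\alpha-1})$. As $a\ge p\lambda f$ and $\gamma\le\alpha$, this proves (a). Part (b) follows from $R'(A)=a*a/a$ and $\alpha\Gamma(\alpha)^2/\Gamma(2\alpha)=2c_\alpha$.

For (c), put $\delta=\sup|R-\tilde R|$. By (b), $|c_\alpha-c_{\tilde\alpha}|\le\delta u^{-2}+Cu^{\gamma/\bar\alpha}$ for $u\le u_*$. We optimise in $u$, and note that $\log c_\alpha$ has derivative $2\psi(\alpha+1)-2\psi(2\alpha+1)<0$. This bounds $|\alpha-\tilde\alpha|$. The bound on $\cE$ follows from $0\le R,\tilde R\le u^2$ and
\begin{equation}\label{holder}
\int_0^1(\delta\wedge u^2)\,u^{r/\alpha-3}\dd u\le C\delta^{(1\wedge(r/\alpha))/2}.\qedhere
\end{equation}
\end{proof}

\begin{lemma}\label{L:parts}
If $d=O_k(x^{\sigma-1})$ with $\sigma>0$, and $w$ is continuous, then, for $0<z\le x$,
\[
|d*w(x)|\le C\int_{z/4}^x(x-y)^{\sigma-1}|w(y)|\dd y+Cx^{\sigma-1}z^{-k}\int_0^z|w_k| .
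\]
\end{lemma}

\begin{proof}
Let $\chi$ be smooth, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. Split the convolution with the factors $1-\chi(y/z)$ and $\chi(y/z)$. In the second part, integrate by parts $k$ times. There are no boundary terms, and the $k$-th derivative of $y\mapsto d(x-y)\chi(y/z)$ is $O(x^{\sigma-1}z^{-k})$.
\end{proof}

\begin{lemma}\label{L:finish}
Fix $C_0>1$, $1\le k\le n_0$ and $0<z\le(x_-\wedge C_0^{-1})/4$. Let $\theta,\tilde\theta\in\Theta$, $c\in[1/C_0,C_0]$ and $w=\tilde A(c\,\cdot)-A$. With the notation of \eqref{weak},
\[
\sup_{[x_-,B]}\big(|\tilde F-F|+|\tilde A-A|\big)\le C\delta,\qquad\delta=|p-\tilde p|+[w]_{z,k}.
\]
\end{lemma}

\begin{proof}
On $(0,B]$ we have the logarithmic series of \cite{BG}, $\lambda f=\sum_{n\ge1}(-1)^{n-1}(a/p)^{*n}/n$. Write $\tilde a_c=c\tilde a(c\,\cdot)$. Subtracting the two series and integrating gives
\begin{equation}\label{Fformula}
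\tilde\lambda\tilde F(c\,\cdot)-\lambda F=\frac{w+d*w}p+O(|p-\tilde p|),\qquad d=\sum_{n\ge2}\frac{(-p)^{1-n}}n\sum_{i=0}^{n-1}a^{*i}*\tilde a_c^{*(n-1-i)}.
\end{equation}
By \eqref{conv}, $d=O_{n_0}(x^{\alpha\wedge\tilde\alpha-1})$. Lemma~\ref{L:parts} gives $|\tilde F(cx)-F(x)|\le C\delta$ on $[4z,B_c]$. Take $x=1\wedge c^{-1}$. Both medians equal $1$, and both densities are bounded below on $[1/C_0,1]$, so $|c-1|\le C\delta$. The result follows because $F,\tilde F,A,\tilde A$ are uniformly Lipschitz on $[x_-/C_0,B]$.
\end{proof}

\begin{lemma}\label{L:curves}
Let $\theta,\tilde\theta\in\Theta$, and let $z_*\le g(B)\wedge\tilde g(B)$ be the point where $G_1\vee\tilde G_1$ reaches $u_*$.

\textup{(a)} For $z\le z_*$ and $u=(G_1\vee\tilde G_1)(z)$,
\[
|R-\tilde R|(u)\le C\big(|G_1-\tilde G_1|(z)+|G_2-\tilde G_2|(z)+u|p-\tilde p|\big).
\]

\textup{(b)} We have $d_2(\tilde\theta,\theta)\le C\delta$, where $\delta=\sup_{[0,z_*]}|G_1-\tilde G_1|+\sup_{[x_-,B]}|A-\tilde A|$.
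\end{lemma}

\begin{proof}
Part (a) follows from \eqref{rank}, since $R$ and $\tilde R$ are uniformly Lipschitz on $[0,u_*]$. For (b), we may assume that $\delta$ is small. Then $\tilde G_1(z_*)\ge\tilde A(B)-2\delta>\tilde A(x_+)$, so $\tilde g\le z_*$ on $I$. For $x\in I$,
\[
|A(g^{-1}(\tilde g(x)))-A(x)|\le|G_1-\tilde G_1|(\tilde g(x))+|\tilde A-A|(x)\le\delta .
\]
It remains to note that $a$ is bounded below on $[x_-/2,B]$.
\end{proof}

\end{document}
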